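\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{Latin hypercube designs with maximal fan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design with $n$ points has maximal fan if it identifies every
staircase model with $n$ terms. Such a design is generic and has
minimal linear aberration for all weights. We study this property for
Latin hypercubes whose $d$ factors share one list of levels. For
almost every list, a cyclic design has maximal fan whenever
$d\leq\varphi(n)$, where $\varphi$ is Euler's function, and in two
factors so do all Latin hypercubes but a proportion
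$\exp(-\Theta(\sqrt n\log n))$. For $n\geq3$ and $d>n(n-1)(n-2)$ no
list gives even a generic design, which disproves a conjecture of
Berstein and others. With equally spaced levels we construct maximal
fan designs in two factors when $n+1$ or $n+2$ is prime. For every
fixed $d$ we construct them on an integer grid of side at most
$n^{2+o(1)}$. Finally, the largest algebraic fan in two factors is
shown to have order $n\log n$, where the earlier upper bound was
$O(n^{4/3})$.
\end{abstract}

\section{Introduction}

An experiment is often planned before the form of the regression model
is known. It is then useful to have a design which rules out none of
the models that might be wanted later. The algebraic approach to
identifiability of \cite{PW1996} makes this precise through the
\emph{fan} of a design, see \cite{CPRW1997} and \cite{PRW2001}.

A design $D$ is a set of $n$ points in $\mathbb R^d$ and a model $L$
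is a set of $n$ exponents in $\mathbb Z_{\geq0}^d$. The design
\emph{identifies} the model when
$$\Delta(D,L)=\det[x^\alpha]_{x\in D,\,\alpha\in L}$$
is not zero. The model is a \emph{staircase} if, together with
$\alpha$, it contains every exponent $\beta\leq\alpha$. The design has
\emph{maximal fan} if it identifies all staircases of size $n$.

\begin{definition}\label{def_lh}
Let $t=(t_0,\ldots,t_{n-1})$ be a list of distinct real numbers. A
Latin hypercube (LH) on the levels $t$ is a design in which every
factor takes each of these values exactly once.
\end{definition}

These are the designs of \cite{MBC1979} when one value is fixed in
each segment of the range and is used for all the factors. If instead
the $nd$ coordinates are drawn independently from continuous
distributions, the design has maximal fan with probability one, see
\cite{PRW2001}. That argument does not apply to Definition
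\ref{def_lh}, even with random levels, because there are only $n$ free
values and each appears $d$ times. With equally spaced levels there is
no free value at all.

Two conjectures have been made in this setting. \cite{BMORW2008}
conjectured that for all $d,n\geq2$ some LH with fixed levels is
\emph{generic}, a weaker property which is recalled below. Their
computations for $d=2$ and $n\leq15$ also suggest that the proportions
of generic and of maximal fan LH tend to one. Earlier, it had been
conjectured that the grid $\{0,\ldots,n-1\}^d$ always contains a
maximal fan design, see \cite{CPRW1997} and \cite{PRW2001}. The
difficulty with the maximal fan is the number of conditions: for $d=2$
and $n=100$ there are already $190\,569\,292$ staircases.

The aim of this paper is to give arguments which treat all the
staircases at once. Both conjectures turn out to be false when $d$ is
large compared with $n$. The first holds, with maximal fan, for
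$d\leq\varphi(n)$ and almost every choice of levels. The second holds
for $d=2$ and infinitely many $n$. The results for almost every choice
of levels do not cover equal spacing, and the second conjecture is not
decided here for fixed $d\geq3$ and large $n$.

Section \ref{sec_fans} recalls the algebraic fan and its link with
aberration. Section \ref{sec_lh} contains the results on Latin
hypercubes with common levels: existence, a bound for the number of
factors, and the proportion of maximal fan designs in two factors.
Section \ref{sec_grid} deals with the integer grid. In Section
\ref{sec_size} we show that in two factors no design has an algebraic
fan of larger order than a generic design. Section \ref{sec_disc}
discusses what remains open.

\section{The fans of a design}\label{sec_fans}

For an exponent $\alpha$ write $P(\alpha)=\prod_j(\alpha_j+1)$ for the
number of divisors of $x^\alpha$. All staircases of size $n$ lie in
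$\Gamma=\{\alpha:P(\alpha)\leq n\}$. The polynomial space spanned by a
staircase does not change when a factor is shifted or rescaled, so
neither operation affects the maximal fan property.

Each term ordering selects a staircase identified by $D$, namely the
standard monomials of the design ideal. The staircases obtained in
this way form the \emph{algebraic fan} $\mathcal L_a(D)$. They
correspond to the reduced Gr\"obner bases of the ideal and to the
vertices of its state polytope. The \emph{linear aberration} of $L$
for a positive weight vector $w$ is
$A(w,L)=\frac1n\sum_{\alpha\in L}w^T\alpha$; the normalisation of $w$
will not matter. We use the following description, which is Theorem
2.4 of \cite{BOT2003} together with its proof.

\begin{theorem}\label{th_bot} (Babson, Onn and Thomas, 2003)
For positive $w$ outside a finite union of hyperplanes, exactly one
model $L\subseteq\Gamma$ identified by $D$ minimises $A(w,L)$. The
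minimisers so obtained are precisely the elements of
$\mathcal L_a(D)$.
\end{theorem}

A staircase is a \emph{corner cut} if a hyperplane separates it from
the other exponents, and $D$ is \emph{generic} if it identifies all
corner cuts of size $n$. The algebraic fan of a generic design is the
set of these corner cuts \citep{OS1999}. Thus a maximal fan design is
generic, and for every $w$ it attains the least aberration possible
with $n$ points, see \cite{BMORW2008}.

\begin{definition}
The levels $t_0,\ldots,t_{n-1}$ are general if they are algebraically
independent over $\mathbb Q$.
\end{definition}

Almost every list of levels is general. Once the arrangement of the
levels in the columns is given, $\Delta(D,L)$ is a polynomial in $t$
with integer coefficients. For general levels, $D$ identifies $L$
exactly when this polynomial is not zero. For given $n$ and $d$ there
are finitely many staircases and arrangements. Hence the statements on
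maximal fan that we prove for general levels hold on an open dense set
of lists. In particular they hold for some rational levels, one in
each segment and as close as we please to the midpoints.

\section{Latin hypercubes with common levels}\label{sec_lh}

\subsection{Cyclic designs}

The \emph{cyclic design} on the levels $t$ is
$$C_d(t)=\{(t_i,t_{i+1},\ldots,t_{i+d-1}):i=0,\ldots,n-1\},$$
with indices taken modulo $n$. It is a Latin hypercube. The list $t$
need not be increasing, so any cyclic order of the levels may be used.

\begin{theorem}\label{th_cyclic}
Let $d\leq\varphi(n)$ and let the levels be general. Then $C_d(t)$
identifies every model with $n$ terms. In particular it has maximal
fan.
\end{theorem}

\begin{proof}
Fix a model $L$. It is enough to find complex levels at which the
polynomial $\Delta(C_d(t),L)$ does not vanish. Let $\zeta$ be a
primitive $n$th root of unity and put $t_s=\exp(\varepsilon\zeta^s)$.
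The entry of the model matrix in row $i$ and column $\alpha$ becomes
$$\prod_{j=1}^d t_{i+j-1}^{\alpha_j}
=\exp(\varepsilon\zeta^i\theta_\alpha),\qquad
\theta_\alpha=\sum_{j=1}^d\alpha_j\zeta^{j-1}.$$
Expand the exponentials and apply the Cauchy--Binet formula. This
gives
$$\Delta=\sum_{0\leq k_1<\cdots<k_n}
\frac{\varepsilon^{k_1+\cdots+k_n}}{k_1!\cdots k_n!}\,
\det[\zeta^{ik_r}]_{i,r}\;\det[\theta_\alpha^{k_r}]_{r,\alpha}.$$
The power $\varepsilon^{n(n-1)/2}$ arises only from $k_r=r-1$. Its
coefficient is a nonzero multiple of the product of two Vandermonde
determinants, one in the $\zeta^i$ and one in the $\theta_\alpha$. The
$\zeta^i$ are distinct. Since $\zeta$ has degree $\varphi(n)\geq d$
over $\mathbb Q$, the numbers $1,\zeta,\ldots,\zeta^{d-1}$ are
linearly independent over $\mathbb Q$, so the $\theta_\alpha$ are
distinct as well. Hence $\Delta\neq0$ for small $\varepsilon\neq0$.
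\end{proof}

As $\varphi(n)\geq cn/\log\log n$ for large $n$ and some $c>0$, the
number of factors may be almost proportional to the number of runs.
For prime $n$ it may be $n-1$. In particular, for each $d$ and all
large $n$ one can fix a value in every segment so that a generic LH
exists.

\begin{example}{\normalfont
For $n=4$ we have $\varphi(n)=2$, and the theorem does not extend to
$d=3$. The factors $x_1,x_3$ of $C_3(t)$ take the values
$(t_0,t_2),(t_2,t_0),(t_1,t_3),(t_3,t_1)$. The three functions $1$,
$x_1+x_3$ and $x_1x_3$ are constant on the first pair of points and on
the second pair, so they are linearly dependent. The staircase
$\{1,x_1,x_3,x_1x_3\}$ is not identified for any levels.}
\end{example}

\subsection{A bound for the number of factors}

Some restriction on $d$ is needed for every Latin hypercube, whatever
its levels.

\begin{theorem}\label{th_bound}
Let $n\geq3$. If $d>n(n-1)(n-2)$, no LH with $n$ points and $d$
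factors is generic. For equally spaced levels the same holds as soon
as $d>n(n-2)$.
\end{theorem}

\begin{proof}
For a set $S$ of $n-1$ factors, the first order model
$\{1\}\cup\{x_j:j\in S\}$ is a corner cut: give weight $1$ to the
factors in $S$ and weight $2$ to the others, and cut at $3/2$. Let
$X_S$ be its model matrix.

The first two entries of a column of the design can be chosen in
$n(n-1)$ ways. If $d>n(n-1)(n-2)$, there is a set $S$ of $n-1$ columns
which begin with the same pair $a,b$. The first row of $X_S$, its
second row and the sum of all its rows are then
$$(1,a,\ldots,a),\qquad(1,b,\ldots,b),\qquad(n,\tau,\ldots,\tau),$$
where $\tau$ is the sum of the levels. These vectors lie in a plane.
For $n\geq3$ they would be independent if $X_S$ were invertible.

Equally spaced levels may be taken symmetric about zero. For each
column $j$ there is then a row $r(j)$, possibly the first, whose entry
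is minus the first entry. If $d>n(n-2)$, some $n-1$ columns have the
same $r(j)=r$. In their matrix $X_S$, row $1$ plus row $r$ is
$(2,0,\ldots,0)$ and the sum of all rows is $(n,0,\ldots,0)$. Since
$n\geq3$, the matrix is singular.
\end{proof}

A maximal fan design identifies $\{1,x_j,\ldots,x_j^{n-1}\}$, so each
of its factors has $n$ distinct values. On the grid
$\{0,\ldots,n-1\}^d$ it is therefore an equally spaced LH. Thus
Theorem \ref{th_bound} refutes both conjectures of the Introduction in
their unrestricted form.

\begin{remark}\label{rem_pgl}{\normalfont
First order models cannot give a bound better than $n(n-1)(n-2)$ when
$q=n-1$ is a prime power. Label the runs and the levels by the
projective line over $\mathbb F_q$. Take one factor for each of the
$n(n-1)(n-2)$ elements $g$ of $\mathrm{PGL}_2(q)$, with level
$t_{g(i)}$ in run $i$. In the field $\mathbb F_q(y)$ substitute
$t_s=1/(s-y)$ and $t_\infty=0$. Column $g$ becomes a rational function
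of $i$ with a single simple pole, at $g^{-1}(y)$, and these poles are
distinct. A nontrivial combination of the constant and $n-1$ such
functions is a nonzero function of degree at most $n-1$, so it cannot
have $n$ zeros. Hence for general levels this design identifies all
first order staircases.}
\end{remark}

\subsection{The proportion of maximal fan designs in two factors}

In two factors the Latin hypercubes on the levels $t$ are the $n!$
designs
$$D_\pi=\{(t_i,t_{\pi(i)}):i=0,\ldots,n-1\},$$
where $\pi$ is a permutation. Different cycles of $\pi$ involve
disjoint sets of levels, and we shall remove them one at a time.

Write exponents as $(a,b)$ and call $b$ the \emph{height}. After
relabelling, a cycle of length $k$ contributes the points
$(t_1,t_2),\ldots,(t_{k-1},t_k),(t_k,t_1)$. An \emph{assignment} from
a set $L$ is a sequence of distinct elements $\alpha_i=(a_i,b_i)$ of
$L$, for $i=1,\ldots,k$. Evaluating $x^{\alpha_i}$ at the $i$th point
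and multiplying gives the \emph{monomial} of the assignment,
\begin{equation}\label{eq_mon}
t_1^{e_1}\cdots t_k^{e_k},\qquad e_1=a_1+b_k,\qquad
e_s=a_s+b_{s-1}\quad(2\leq s\leq k).
\end{equation}
Different assignments may have the same monomial, so terms of the
determinant can cancel. The next lemma supplies one which does not.
Its proof is in Appendix A.

\begin{lemma}\label{lem_cycle}
Let $k\geq3$ and let $L\subset\mathbb Z_{\geq0}^2$ be any finite set
with at least $k$ elements. There is an assignment from $L$ such that
\begin{enumerate}
\item[i)] no other assignment from $L$ has the same monomial, and
\item[ii)] each of $\alpha_1,\ldots,\alpha_{k-1}$ is at least as high
as every unused element of $L$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th_two}
Let $d=2$ and let the levels be general.
\begin{enumerate}
\item[i)] If all cycles of $\pi$ have length at least three, then
$D_\pi$ identifies every model with $n$ terms.
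\item[ii)] If $\pi$ has at most $\sqrt n/2$ cycles, then $D_\pi$ has
maximal fan.
\item[iii)] As $n\to\infty$, the proportion of LH without maximal fan
and the proportion of LH which are not generic are both
$\exp(-\Theta(\sqrt n\log n))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be a model. Take a cycle of length $k\geq3$ and the assignment
of Lemma \ref{lem_cycle}. Regard $\Delta(D_\pi,L)$ as a polynomial in
the $k$ levels of this cycle, which occur in no other point. By part
i) of the lemma, the coefficient of the monomial (\ref{eq_mon}) is
$\pm\Delta(D',L')$. Here $D'$ consists of the other points and
$L'=L\setminus\{\alpha_1,\ldots,\alpha_k\}$. So it suffices to show
that $\Delta(D',L')\neq0$. We repeat this step for all cycles of
length at least three. If there are no others we reach the empty
determinant, which proves i).

For ii), let $L$ be a staircase. It has at least $\sqrt n$ elements on
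one of the two axes. Exchanging the factors replaces $\pi$ by its
inverse, which has the same cycle lengths. We may therefore assume
that at least $\sqrt n$ elements of $L$ have height zero. Let $c$ be
the number of cycles of length at least three and $r$ the number of
points in the other cycles. Then $r+c\leq\sqrt n$.

After the $c$ steps we are left with a design $D_0$ and a set $L_0$,
both of size $r$. Suppose that $L_0$ has an element of positive
height. This element was unused at every step. By part ii) of the
lemma, each step removed at most one element of height zero. Then
$L_0$ also has at least $\sqrt n-c\geq r$ elements of height zero,
which is impossible. So $L_0$ consists of $r$ distinct powers of
$x_1$. The first coordinates of the points of $D_0$ are distinct
indeterminates, and hence $\Delta(D_0,L_0)\neq0$.

For iii), let $K$ be the number of cycles of a uniformly random
permutation. For a positive integer $m$ the mean of $m^K$ is
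$m(m+1)\cdots(m+n-1)/n!$, which is at most $(n+1)^m$. Take
$m=\lceil\sqrt n/\log n\rceil$. Markov's inequality gives
$$\Pr(K>\sqrt n/2)\leq(n+1)^m\,m^{-\sqrt n/2}
=\exp\left(-\left(\tfrac14-o(1)\right)\sqrt n\log n\right).$$
By ii), this bounds both proportions from above.

In the other direction let $h$ be the least integer with
$h(h+1)/2\geq n$. Nearly equal weights give a corner cut of size $n$
whose terms have degree less than $h$. On the line $x_1=x_2$ these
terms span a space of dimension at most $h$. Hence $D_\pi$ is not
generic if $\pi$ fixes $0,\ldots,h$. This has probability at least
$n^{-h-1}$, and $h=O(\sqrt n)$.
\end{proof}

\section{Designs on the integer grid}\label{sec_grid}

Let $N(n,d)$ be the least $N$ such that $\{0,\ldots,N-1\}^d$ contains
a maximal fan design with $n$ points. We have seen that
$N(n,d)\geq n$, with equality exactly when some equally spaced LH has
maximal fan. Avoiding the zeros of the product of all the determinants
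gives an upper bound which grows faster than any power of $n$. We
obtain polynomial bounds by choosing the points so that all the
determinants factorise modulo one prime.

\subsection{A product formula}

Write an exponent as $(a,\beta)$ with
$\beta=(\beta_2,\ldots,\beta_d)$. A staircase has the form
$$L=\{(a,\beta):\beta\in B,\ 0\leq a<m_\beta\},$$
where $B$ is a staircase in $d-1$ dimensions and the $m_\beta$ are
positive with sum $n$. Evaluation along geometric progressions is
familiar from sparse interpolation, see \cite{BT1988}. For staircases,
one of the progressions may be arithmetic.

\begin{lemma}\label{lem_prod}
Let $p\geq n$ be prime and let $c_j,g_j$, for $j=2,\ldots,d$, be
nonzero residues modulo $p$. Let $D$ consist of integer points
congruent to
$$(i,\,c_2g_2^i,\ldots,c_dg_d^i),\qquad i=0,\ldots,n-1.$$
Then for every staircase $L$ of size $n$,
\begin{equation}\label{eq_prod}
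\Delta(D,L)\equiv\pm\prod_{(a,\beta)\in L}a!\,c^\beta g^{a\beta}
\prod_{\{\beta,\beta'\}}(g^\beta-g^{\beta'})^{m_\beta m_{\beta'}}
\pmod p,
\end{equation}
where the last product is over pairs of distinct elements of $B$. In
particular, $D$ identifies $L$ if the residues $g^\beta$,
$\beta\in B$, are distinct.
\end{lemma}

\begin{proof}
Put $\gamma=g^\beta$. Modulo $p$, column $(a,\beta)$ has entries
$c^\beta i^a\gamma^i$. The columns $(a',\beta)$ with $a'<a$ are all
present, so column operations replace these entries by
$$c^\beta\, i(i-1)\cdots(i-a+1)\,\gamma^i
=c^\beta\gamma^a\,\frac{\partial^a}{\partial\gamma^a}\gamma^i.$$
After removing the factors $c^\beta\gamma^a$ we have a confluent
Vandermonde matrix with nodes $g^\beta$ of multiplicities $m_\beta$.
By the classical formula, its determinant is $\pm\prod_{L}a!$ times
the last product in (\ref{eq_prod}). Finally $a<n\leq p$, so no
factorial vanishes modulo $p$.
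\end{proof}

\subsection{Equally spaced Latin hypercubes}

The designs in the next theorem are the permutations of Welch, known
from the construction of Costas arrays, see \cite{G1984}.

\begin{theorem}\label{th_welch}
Let $g$ be a primitive root of the prime $p$. Then
$$\{(i,\ g^i\bmod p):i=0,\ldots,p-2\}$$
is an equally spaced LH with maximal fan, and so is the design
obtained by deleting its first point. Hence $N(n,2)=n$ when $n+1$ or
$n+2$ is prime. For all $n$ we have $N(n,2)=n+O(n^{0.525})$.
\end{theorem}

\begin{proof}
Let $n\leq p-1$. For any staircase of size $n$ we have
$B\subseteq\{0,\ldots,p-2\}$, so the $g^\beta$ are distinct. By Lemma
\ref{lem_prod}, the points $(i,cg^i\bmod p)$ with $0\leq i<n$ form a
maximal fan design for every $c\not\equiv0$. For $n=p-1$ and $c=1$ the
second factor takes the values $1,\ldots,p-1$. For $n=p-2$ and $c=g$
it takes the values $2,\ldots,p-1$, and we obtain the second design up
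to a shift.

In general the same points show that $N(n,2)\leq p-1$ for every prime
$p>n$. By \cite{BHP2001}, the interval $[x-x^{0.525},x]$ contains a
prime for all large $x$.
\end{proof}

\begin{example}{\normalfont
For $p=5$ and $g=2$ the design is $\{(0,1),(1,2),(2,4),(3,3)\}$. Two
of the five staircases involve a single factor. For the other three,
the determinants and the products in (\ref{eq_prod}) are as follows,
and they agree modulo $5$.
$$\begin{array}{lrr}
\mbox{Model}&\Delta&\mbox{Product}\\ \hline
1,x_1,x_1^2,x_2&-8&2\\
1,x_1,x_2,x_1x_2&7&2\\
1,x_1,x_2,x_2^2&8&18
\end{array}$$
For $n=10$, the column $1,2,4,8,5,10,9,7,3,6$ set against
$0,\ldots,9$ identifies all $42$ staircases. For $n=100$, the points
$(i,2^i\bmod101)$ identify all the staircases counted in the
Introduction.}
\end{example}

\subsection{More factors}

\begin{theorem}\label{th_grid}
As $n\to\infty$ we have $N(n,3)\leq(1+o(1))n^{3/2}$, and
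$N(n,d)=O(n^2(\log n)^{d-2})$ for every fixed $d\geq4$.
\end{theorem}

\begin{proof}
For $v\in\mathbb Z^{d-1}$ let $v^+,v^-$ be its positive and negative
parts, and put
$$E=\{v\neq0:P(v^+)+P(v^-)\leq n+1\}.$$
If $\beta\neq\beta'$ belong to $B$, then $v=\beta-\beta'$ is in $E$.
Indeed the boxes below $v^+$ and $v^-$ both lie in $B$ and share only
the origin. By Lemma \ref{lem_prod}, we have $N(n,d)\leq p$ for any
prime $p\geq n$ which has nonzero residues $g_2,\ldots,g_d$ with
$g^v\not\equiv1$ for all $v\in E$.

Let $d=3$. Put $s=\lceil\sqrt n\rceil$, let $p$ be the least prime
above $(s+1)n$, and let $h$ be a primitive root of $p$. Take
$g_2=h^{s+1}$ and $g_3=h^{-s}$. An element $v=(v_2,v_3)$ of $E$ has
$|v_2|+|v_3|\leq n-1$, so that $|(s+1)v_2-sv_3|<p-1$. Thus
$g^v\equiv1$ forces $(s+1)v_2=sv_3$. Then $v$ is a nonzero multiple of
$(s,s+1)$, and one of $P(v^+),P(v^-)$ exceeds $n$, a contradiction.
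The prime number theorem gives $p=(1+o(1))n^{3/2}$.

For $d\geq4$ choose the $g_j$ independently and uniformly among the
nonzero residues. Let $e(v)<n$ be the greatest common divisor of the
entries of $v\in E$. Then $g^v$ is uniform on a subgroup of index at
most $e(v)$, so $\Pr(g^v\equiv1)\leq e(v)/(p-1)$.

Suppose that $e(v)=e$ and write $v=eu$. Each nonzero part $u^\pm$
satisfies $P(u^\pm)\leq2P(v^\pm)/e\leq2n/e$. In $m\geq1$ given
coordinates there are $O(x(1+\log x)^{m-1})$ exponents with $P\leq x$.
The two parts of $u$ have disjoint supports. Hence the number of such
$v$ is $O((n/e)^2(\log n)^{d-3})$ with both parts nonzero, and
$O((n/e)(\log n)^{d-2})$ with one part zero. Multiplying by $e$ and
summing over $e<n$ gives
$$\sum_{v\in E}e(v)=O(n^2(\log n)^{d-2}).$$
Suitable $g_j$ exist as soon as $p-1$ exceeds this sum, and Bertrand's
postulate provides a prime of the required size.
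\end{proof}

Lemma \ref{lem_prod} prescribes only the residues of the coordinates.
Suppose that each of the $n$ segments of a factor consists of $p$
consecutive integers, with $p$ as above. Then for \emph{any}
allocation of runs to segments we can place the points within their
cells so as to obtain maximal fan. For fixed $d$ this needs
$O(\log n)$ digits for each coordinate, although the levels now vary
from one factor to another.

\section{The size of the algebraic fan in two factors}\label{sec_size}

A maximal fan design identifies as many staircases as possible, but
its algebraic fan need not be the largest. \cite{OS1999} give seven
points in the plane with ten models in the algebraic fan, against
eight for a generic design; see also Example 3 of \cite{BMORW2008}.
For $d=2$ a generic design has $\Theta(n\log n)$ models
\citep{CRST1999}, while the bound of \cite{OS1999} and \cite{BOT2003}
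for an arbitrary design is $O(n^{4/3})$. We show that the generic
order cannot be exceeded. The separation of exchanges into long and
short ones is in the spirit of the bound of \cite{G1979} for
parametric spanning trees.

\begin{theorem}\label{th_size}
Every design $D\subset\mathbb R^2$ with $n$ points satisfies
$$|\mathcal L_a(D)|\leq1+n\log_2n+n(1+\ln n).$$
Hence the largest number of vertices of the state polytope of such a
design is $\Theta(n\log n)$.
\end{theorem}

\begin{proof}
Let $w=(s,1)$ and let $s$ increase from $0$ to $\infty$. By Theorem
\ref{th_bot}, the models $L_0,\ldots,L_m$ of the algebraic fan are
minimal on consecutive intervals, with breakpoints
$0<s_1<\cdots<s_m$. Both $L_{k-1}$ and $L_k$ are minimal at $s_k$.

The identifiable models in $\Gamma$ are the bases of a matroid. By the
exchange theorem of \cite{B1969}, there is a bijection
$f:L_{k-1}\setminus L_k\to L_k\setminus L_{k-1}$ such that replacing
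any one $\alpha$ by $f(\alpha)$ in $L_{k-1}$ gives a basis. So
$f(\alpha)$ has larger weight than $\alpha$ just before $s_k$. At
$s_k$ the two models have the same total weight, so there each
$f(\alpha)$ has the same weight as $\alpha$. Therefore
$$f(\alpha)=\alpha+(-p,q),\qquad p,q\geq1,\qquad q/p=s_k,$$
with integers $p,q$ depending on $\alpha$.

Place a counter on each element of $L_0$ and move the counters by
these bijections. At least one counter moves at each breakpoint. Call
a move from $(a,b)$ to $(a-p,b+q)$ \emph{long} if
$a-p+1\leq(a+1)/2$. The first coordinate of a counter never increases
and starts below $n$. Hence each counter makes at most $\log_2n$ long
moves, and at most $n\log_2n$ breakpoints have a long move.

Any other move has $p<a-p+1$. It ends in $\Gamma$, so
$$pq<(a-p+1)(b+q+1)\leq n.$$
There are at most $\sum_{p\leq n}n/p\leq n(1+\ln n)$ such pairs
$(p,q)$, and each determines its breakpoint. This gives the bound on
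$m+1$. Generic designs give the matching lower bound.
\end{proof}

\section{Discussion}\label{sec_disc}

\subsection{The number of factors}

For $n\geq3$, Theorems \ref{th_cyclic} and \ref{th_bound} place the
largest number of factors of a generic LH between $\varphi(n)$ and
$n(n-1)(n-2)$. The same bounds hold for maximal fan. We have not found
the true order. By Remark \ref{rem_pgl}, a smaller exponent in the
upper bound would have to come from models with terms of degree two or
more. It is also natural to ask whether part iii) of Theorem
\ref{th_two} has an analogue for maximal fan in three or more factors.
There a random design no longer splits into cycles with separate
levels.

\subsection{Equal spacing}

Theorem \ref{th_welch} proves the grid conjecture in two factors for
infinitely many $n$, and for all $n$ up to a factor $1+o(1)$ in the
side of the grid. We have not shown that $N(n,2)=n$ for every $n$, nor
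that $N(n,d)=n$ for fixed $d\geq3$ and large $n$. Nor have we shown
that most equally spaced LH have maximal fan. A union bound for this
would require each staircase to fail with probability smaller than the
reciprocal of the number of staircases, which for $d=2$ is
$\exp(-\Theta(\sqrt n))$.

\section*{Appendix A: Proof of Lemma \ref{lem_cycle}}

\begin{proof}
Order $L$ by height, and elements of equal height by their first
coordinate. Denote this order by $\prec$. Call an assignment
\emph{optimal} if $(e_k,e_{k-1},\ldots,e_2)$ is lexicographically
largest. For a large number $\rho$, the optimal assignments are those
which maximise
\begin{equation}\label{eq_cost}
\sum_{s=2}^k\rho^se_s
=\rho^2b_1+\sum_{i=2}^{k-1}\rho^i(a_i+\rho b_i)+\rho^ka_k.
\end{equation}
We also take $\rho$ so large that $a+\rho b$ and $a+(\rho-1)b$ are
strictly increasing along $\prec$. Call $2,\ldots,k-1$ the
\emph{middle} positions. There is at least one, because $k\geq3$.

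\emph{Step 1: the form of an optimal assignment.} Given an optimal
assignment, let $\gamma_1\prec\cdots\prec\gamma_{k-1}$ be the $k-1$
largest elements of $L\setminus\{\alpha_k\}$. We claim that
\begin{equation}\label{eq_form}
\alpha_i=\gamma_i\quad(2\leq i\leq k-1),\qquad
b_1=\mbox{height of }\gamma_1.
\end{equation}
Indeed (\ref{eq_cost}) increases if a middle element is replaced by a
larger unused element, or if two middle elements in decreasing order
are exchanged. It also increases if a middle element is exchanged with
a larger $\alpha_1$, since the gain is at least $\rho^2$ times the
increase in $a+(\rho-1)b$. So the middle elements are as claimed, and
$b_1$ is the greatest height that remains available.

\emph{Step 2: all optimal assignments agree in the middle positions.}
Let $(\alpha_i)$ and $(\alpha'_i)$ be optimal, with
$\alpha'_k\preceq\alpha_k$. Deleting a smaller element from $L$ leaves
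order statistics which are at least as large. By (\ref{eq_form}) we
therefore have $\alpha'_i\succeq\alpha_i$ in the middle positions, and
$b'_i\geq b_i$ for $1\leq i\leq k-1$. The two assignments have the
same $e_2,\ldots,e_k$.

Suppose that they differ in the middle, and let $i$ be the last middle
position where they do. Equality of $e_i$ gives $a'_i\leq a_i$. Since
$\alpha'_i\succ\alpha_i$, it follows that $b'_i>b_i$. Equality of
$e_{i+1}$ then gives $a'_{i+1}<a_{i+1}$, so $i=k-1$.

Now $\alpha_{k-1}$ is the largest element of
$L\setminus\{\alpha_k\}$ and $\alpha'_{k-1}$ is larger, so
$\alpha'_{k-1}=\alpha_k$. The inequalities just found become
$a_k\leq a_{k-1}$ and $b_k>b_{k-1}$. Exchanging $\alpha_{k-1}$ and
$\alpha_k$ thus raises $e_k$ from $a_k+b_{k-1}$ to $a_{k-1}+b_k$. This
contradicts optimality.

\emph{Step 3: the two ends.} By Step 2, the numbers $b_1=e_2-a_2$ and
$a_k=e_k-b_{k-1}$ are the same for all optimal assignments. Among the
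elements of $L$ not used in the middle, let $R$ be those of height
$b_1$ and let $C$ be those with first coordinate $a_k$. The optimal
assignments correspond exactly to the pairs
$(\alpha_1,\alpha_k)\in R\times C$ with $\alpha_1\neq\alpha_k$. Note
that $R$ and $C$ have at most one common element.

If the rightmost element of $R$ differs from the highest element of
$C$, this pair is the only one which maximises $e_1=a_1+b_k$. If the
leftmost element of $R$ differs from the lowest element of $C$, this
pair is the only one which minimises $e_1$. One of the two cases
occurs. Otherwise $R$ and $C$ would be the same single element, and
there would be no optimal assignment.

We have found an optimal assignment which shares its value of $e_1$
with no other optimal assignment. Any assignment with the same
monomial is optimal, and so coincides with it. This proves i), and ii)
follows from (\ref{eq_form}).
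\end{proof}

\begin{thebibliography}{99}

\bibitem[Babson et~al.(2003)]{BOT2003}
Babson, E., Onn, S. and Thomas, R. (2003). The Hilbert zonotope and a
polynomial time algorithm for universal Gr\"obner bases.
\emph{Adv. Appl. Math.}, 30:529--544.

\bibitem[Baker et~al.(2001)]{BHP2001}
Baker, R.~C., Harman, G. and Pintz, J. (2001). The difference between
consecutive primes, II. \emph{Proc. London Math. Soc.}, 83:532--562.

\bibitem[Ben-Or and Tiwari(1988)]{BT1988}
Ben-Or, M. and Tiwari, P. (1988). A deterministic algorithm for sparse
multivariate polynomial interpolation. In \emph{Proc. 20th ACM
Symposium on Theory of Computing}, pages 301--309.

\bibitem[Berstein et~al.(2008)]{BMORW2008}
Berstein, Y., Maruri-Aguilar, H., Onn, S., Riccomagno, E. and Wynn, H.
(2008). Minimal average degree aberration and the state polytope for
experimental designs. Preprint, arXiv.

\bibitem[Brualdi(1969)]{B1969}
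Brualdi, R.~A. (1969). Comments on bases in dependence structures.
\emph{Bull. Austral. Math. Soc.}, 1:161--167.

\bibitem[Caboara et~al.(1997)]{CPRW1997}
Caboara, M., Pistone, G., Riccomagno, E. and Wynn, H.~P. (1997). The
fan of an experimental design. SCU Research Report, University of
Warwick.

\bibitem[Corteel et~al.(1999)]{CRST1999}
Corteel, S., R\'emond, G., Schaeffer, G. and Thomas, H. (1999). The
number of plane corner cuts. \emph{Adv. Appl. Math.}, 23:49--53.

\bibitem[Golomb(1984)]{G1984}
Golomb, S.~W. (1984). Algebraic constructions for Costas arrays.
\emph{J. Combin. Theory Ser. A}, 37:13--21.

\bibitem[Gusfield(1979)]{G1979}
Gusfield, D. (1979). Bounds for the parametric minimum spanning tree
problem. In \emph{Proc. West Coast Conference on Combinatorics, Graph
Theory and Computing}. Utilitas Mathematica.

\bibitem[McKay et~al.(1979)]{MBC1979}
McKay, M.~D., Beckman, R.~J. and Conover, W.~J. (1979). A comparison
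of three methods for selecting values of input variables in the
analysis of output from a computer code. \emph{Technometrics},
21:239--245.

\bibitem[Onn and Sturmfels(1999)]{OS1999}
Onn, S. and Sturmfels, B. (1999). Cutting corners.
\emph{Adv. Appl. Math.}, 23:29--48.

\bibitem[Pistone et~al.(2001)]{PRW2001}
Pistone, G., Riccomagno, E. and Wynn, H.~P. (2001). \emph{Algebraic
Statistics: Computational Commutative Algebra in Statistics}. Chapman
\& Hall/CRC, Boca Raton.

\bibitem[Pistone and Wynn(1996)]{PW1996}
Pistone, G. and Wynn, H.~P. (1996). Generalised confounding with
Gr\"obner bases. \emph{Biometrika}, 83:653--666.

\end{thebibliography}
\end{document}
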